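# Gaussian Neural Processes Recover Non-Gaussian Posteriors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gaussian Neural Process (GNP; Bruinsma et al., 2021) is trained to predict posterior means and covariances. If the ground truth is non-Gaussian, the functional KL divergence from the posterior to this prediction can be infinite for every data set. We prove that, when the moment-matched predictions are applied one target at a time, the divergence is bounded by an entropy integral, uniformly over the number, placement, and order of the targets. For every ground truth in a Hölder ball on $[0,1]^d$ of smoothness $\beta>d/4$, the procedure generates functions whose law is equivalent to the true posterior. The worst-case expected divergence after $n$ observations is of exact order $n^{-(4\beta-d)/(2\beta+d)}$. For $\beta<d/4$, the predictions can be singular to the truth. For arbitrary bounded function classes, we locate the threshold up to logarithmic factors.

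## 1. Introduction

Neural Processes (NPs; Garnelo et al., 2018) learn a map from data sets to predictions. Their predictions are often Gaussian, which keeps the likelihood tractable. Bruinsma et al. (2021) show that maximum-likelihood training then targets the moments of the true posterior. They also point out that the natural objective, the KL divergence between whole processes (Matthews et al., 2016; Sun et al., 2019), may be infinite, and they replace it by an average over target sets of a fixed size. This leaves open whether the learned moments suffice to reproduce a non-Gaussian posterior as a process. We make two contributions towards this question.

Our first contribution is a positive answer for autoregressive (AR) deployment, in which each sampled output joins the context. Bruinsma et al. (2023) study this procedure and prove that, with exact moments, it is never worse than the joint Gaussian prediction. Their upper bound can diverge as targets are added. We bound the *total* error over arbitrarily many targets, at a fixed noise level, assuming only regularity of the sample paths. We then show that the generated functions have every almost-sure property of the true posterior.

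Our second contribution determines how much regularity is needed. On Hölder balls, we find the threshold $\beta=d/4$ and the exact rate at which the error vanishes as the context grows. For general classes, the threshold is a sequential fat-shattering dimension of order $\varepsilon^{-4}$.

## 2. A Finite Functional Objective

Notation is collected in App A. Formal statements and all proofs are in Apps B to E.

**Problem setup:** Let $f\sim\mu$ be a random function on $\mathcal X$, observed with independent $\mathcal N(0,\sigma^2)$ noise. A data set $D$ gives a posterior $\mu_D$ with mean function $m(D)$ and covariance function $k(D)$. The *ideal GNP* predicts the Gaussian process with these moments, plus noise. It minimises the population training objective (Bruinsma et al., 2021).

**The obstruction:** Let $f$ be drawn from $\mathcal{GP}(0,k)$ or $\mathcal{GP}(0,2k)$ with equal probability, where $k$ is the exponentiated quadratic kernel on $[0,1]$. The two components are mutually singular. They remain so when observed with noise along a dense sequence, because such observations determine $f$. Every posterior gives both components positive weight. By the Feldman–Hájek dichotomy, no Gaussian law dominates both. The functional KL is therefore infinite for every $D$ and every Gaussian prediction.

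**Autoregressive objective:** Given targets $\mathbf x=(x_1,\dots,x_N)$, start from $D_0=D$ and sample
$$
y_t\sim\mathcal N\big(m(D_{t-1})(x_t),\ k(D_{t-1})(x_t,x_t)+\sigma^2\big),\qquad D_t=D_{t-1}\cup\{(x_t,y_t)\}.\tag{1}
$$
Only means and variances enter (1), so our results apply equally to the ideal conditional NP. Let $\mathbb Q_{\mathbf x}$ be the law of these outputs, and let $\mathbb P_{\mathbf x}$ be their true posterior predictive law. Following the characterisation of the functional KL as a supremum over index sets (Sun et al., 2019), define
$$
\mathcal E_\sigma(\mu_D)=\sup_{\mathbf x}\operatorname{KL}(\mathbb P_{\mathbf x},\mathbb Q_{\mathbf x}).\tag{2}
$$
The supremum is over all lengths and orders, and it allows targets to depend on earlier outputs. For a function class $\mathcal F$, let $\mathcal E_\sigma(\mathcal F)$ be the supremum of $\mathcal E_\sigma(\mu)$ over laws on $\mathcal F$.

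**Entropy bound:** Let $H_\mu(\varepsilon)$ be the least entropy of a description of $f$ to uniform accuracy $\varepsilon$. Thm C.1 states that, for every $\mu$ and a universal constant $C$,
$$
\mathcal E_\sigma(\mu)\le C\int_0^\infty H_\mu(\varepsilon)\,\min\Big(\frac{\varepsilon^3}{\sigma^4},\frac{\varepsilon}{\sigma^2}\Big)\,\mathrm d\varepsilon.\tag{3}
$$
The exponent has a simple explanation. When $f(x_t)$ is uncertain at scale $\varepsilon$, matching two moments leaves an error of order $(\varepsilon/\sigma)^6$. The same observation reveals about $(\varepsilon/\sigma)^2$ nats of the description at that scale. Each nat therefore costs $(\varepsilon/\sigma)^4$.

Related effects are known. Innovations of a signal in continuous-time white noise are exactly Gaussian (Kailath, 1968), and near-Gaussian conditionals at fine scales motivate the spatial model of Katzfuss and Schäfer (2024). Akhtar et al. (2026) obtain an error cubic in the step size from covariance matching in diffusion models, for bounded finite-dimensional data and small steps. In (3), the noise per step is fixed, and both the dimension and the number of steps are unbounded.

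**Noiseless samples:** Let $\mathcal F$ be a bounded class of continuous functions on a compact space, with $\mathcal E_\sigma(\mathcal F)<\infty$. Run (1) along a sequence that keeps visiting every open set. Thm C.2 shows that $m(D_t)$ converges uniformly to a random function whose law $\hat\mu_D$ satisfies
$$
\hat\mu_D\ll\mu_D,\qquad\mu_D\ll\hat\mu_D,\qquad\operatorname{KL}(\mu_D,\hat\mu_D)\le\mathcal E_\sigma(\mu_D).\tag{4}
$$
Thus, if $f$ is almost surely positive, monotone, or a solution of a given equation, so is the generated function. This construction is a form of predictive resampling (Fong et al., 2023). Prop 2.2 by Bruinsma et al. (2023) proves pointwise convergence of the mean when the outputs come from the ground truth. Here they come from the model.

**Arbitrary accuracy:** The targets can be sampled with a larger noise level $\tau\ge\sigma$ than the context. The moments this requires are those learned when extra noise is added to part of the training data. If $\mathcal F$ has log covering numbers $O(\varepsilon^{-a})$ with $a<4$, then (3) and (4) give $\operatorname{KL}(\mu_D,\hat\mu_D)=O(\tau^{-4})$, uniformly over $\mu$ and $D$. Gaussian predictions can thus make the original functional objective arbitrarily small.

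## 3. Sharp Rates and Thresholds

**Growing contexts:** Let $\mathcal C^\beta$ be a Hölder ball on $[0,1]^d$. Let $D^{(n)}$ consist of $n$ observations of $f\sim\mu$ at uniformly random inputs. For $\beta>d/4$, Thm D.1 gives
$$
\sup_{\mu\text{ on }\mathcal C^\beta}\mathbb E\big[\mathcal E_\sigma(\mu_{D^{(n)}})\big]\asymp n^{-\frac{4\beta-d}{2\beta+d}}.\tag{5}
$$
By (4) and Pinsker's inequality, the entire posterior is then recovered in total variation, without raising the noise.

This resembles a Bernstein–von Mises theorem. The classical statement fails in infinite dimensions (Freedman, 1999), although versions hold in weak topologies for suitable priors (Castillo and Nickl, 2013). Result (5) holds for every prior on the ball, because the approximation need only be Gaussian one step at a time. It is an average over the prior and makes no claim about frequentist coverage.

**Consistency:** AR predictions change when targets are permuted or added. By Pinsker's inequality, any two target lists give laws on their shared targets that are within $\sqrt{2\mathcal E_\sigma(\mu_D)}$ in total variation, however long the lists are. Young (2026) studies a different gap: the change in one prediction of a conditional NP when one context point is added.

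**The Hölder threshold:** For $\beta<d/4$, there is a law on $\mathcal C^\beta$ for which the predicted and true sequences of outputs are mutually singular, for every $D$ and almost every random sequence of targets (Thm D.1). By (A.2), every other Gaussian prediction map then also has infinite divergence. If $d$ is not a multiple of four, which includes curves, images, and volumes, Cor E.1 settles the boundary:
$$
\mathcal E_\sigma(\mathcal C^\beta)<\infty\iff\beta>d/4.
$$

**General classes:** Let $\mathcal F$ be any uniformly bounded class, with sequential fat-shattering dimension $\operatorname{fat}(\varepsilon)$ (Rakhlin et al., 2015). Thm E.1 implies that, as $\varepsilon\downarrow0$,
$$
\varepsilon^4\operatorname{fat}(\varepsilon)=O\big(\log^{-5}\tfrac1\varepsilon\big)\ \Longrightarrow\ \mathcal E_\sigma(\mathcal F)<\infty\ \Longrightarrow\ \varepsilon^4\operatorname{fat}(\varepsilon)=O\big(\log\tfrac1\varepsilon\big).\tag{6}
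$$

## 4. Examples

**Mixtures:** The mixture in Sec 2 satisfies Cor C.1. Its AR divergence is finite for every $D$, although its divergence from every Gaussian process is infinite. On an interval, Cor C.1 also covers the increment condition assumed by Bruinsma et al. (2021), provided that their exponent $p$ exceeds two and $f(0)\in L^p$.

**Kernel classes:** The unit ball of a reproducing kernel Hilbert space with $k(x,x)\le1$ has $\operatorname{fat}(\varepsilon)\le4/\varepsilon^2$. Indeed, a random path $\theta$ through a shattered tree of depth $M$ gives $M\varepsilon/2\le\mathbb E\|\sum_i\theta_ik(x_{\theta_{<i}},\cdot)\|\le\sqrt M$. Thm E.1 therefore bounds the divergence independently of the input dimension.

**Sawtooth waves:** The functions $x\mapsto(x-u)\bmod1$ have $\operatorname{fat}(\frac12)=\infty$, by bisection on $u\in[0,\frac14]$. No bound holds uniformly over laws on this class, even though it has only one parameter.

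## 5. Conclusion and Future Work

The moments that a GNP learns reproduce non-Gaussian posteriors at finite functional KL, above a regularity threshold that we have identified. Our bounds concern the ideal map. A trained network incurs the additional error in (A.2), which must be controlled on long contexts. We leave open the boundary case $\beta=d/4\in\mathbb N$ and the logarithmic gap in (6). Our lower bounds concern the noisy outputs, and the law of the noiseless function may remain accurate below the threshold.

## Appendix A. Notation and Terminology

**Conventions:** Replacing $f$ by $f/\sigma$, we take $\sigma=1$ in all proofs and drop the subscript. The variables $Z,z_1,z_2,\dots$ are independent standard normals, independent of everything else. Constants $c,C>0$ may change between occurrences. We write $H$ for entropy and $I$ for mutual information.

**Processes and designs:** We assume $f(x)\in L^2$ for every $x$. For every $D$, the posterior $\mu_D$ has a bounded density with respect to $\mu$, proportional to $\prod_{(x,y)\in D}e^{-(y-f(x))^2/2}$.

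A *design* is a finite sequence of measurable maps $x_t=x_t(y_{<t})$, each taking finitely many values in $\mathcal X$. Under $\mathbb P_{\mathbf x}$, we have $y_t=f(x_t)+z_t$. Both $\mathbb P_{\mathbf x}$ and $\mathbb Q_{\mathbf x}$ depend on $D$ only through $\mu_D$. We may therefore state results for a general law $\mu$ and an empty context. Expectations are under the true law.

**Non-Gaussianity:** For $X\in L^2$, let $p$ be the density of $X+Z$ and $q$ the Gaussian density with the same mean and variance. Define
$$
\Delta(X)=\operatorname{KL}(p,q),\qquad\operatorname{hel}(X)=\int(\sqrt p-\sqrt q)^2\le\Delta(X).
$$
Let $\Delta_t$ and $\operatorname{hel}_t$ denote these quantities for the conditional law of $f(x_t)$ given $y_{<t}$. The chain rule gives
$$
\operatorname{KL}(\mathbb P_{\mathbf x},\mathbb Q_{\mathbf x})=\sum_t\mathbb E\Delta_t.\tag{A.1}
$$
For any Gaussian density $q'$, the function $\log(q/q')$ is quadratic, so $\operatorname{KL}(p,q')=\Delta(X)+\operatorname{KL}(q,q')$. This is the Gaussian divergence identity of Bruinsma et al. (2021). Hence, if $\mathbb Q'_{\mathbf x}$ uses Gaussian conditionals $q_t'$ in place of the ideal ones $q_t$, then
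$$
\operatorname{KL}(\mathbb P_{\mathbf x},\mathbb Q'_{\mathbf x})=\operatorname{KL}(\mathbb P_{\mathbf x},\mathbb Q_{\mathbf x})+\sum_t\mathbb E\operatorname{KL}(q_t,q_t').\tag{A.2}
$$

**Codes:** An *$\varepsilon$-code* is a countably valued measurable function $U$ of $f$, together with functions $g_u$ such that $\|f-g_U\|_\infty\le\varepsilon$ almost surely. Let $H_\mu(\varepsilon)$ be the infimum of $H(U)$ over such codes (*cf.* Posner et al., 1967), with $\inf\varnothing=\infty$.

**Rounding:** Let $[\xi]$ be a nearest integer to $\xi$. For $p\ge1$ and $0<r<p$,
$$
H([\xi])\le C_{p,r}\|\xi\|_{L^p}^r.\tag{A.3}
$$
To see this, put $s=\mathbb E|[\xi]|\le\mathbb E|2\xi|^p$. The geometric law maximises entropy on the nonnegative integers for a given mean. Adding the entropy of the sign,
$$
H([\xi])\le\log(1+s)+s\log(1+1/s)+(s\wedge1)\log2\le C_{p,r}s^{r/p}.
$$

**Hölder balls:** Fix $L>0$ and let $\ell=\lceil\beta\rceil-1$. The ball $\mathcal C^\beta$ consists of the functions on $[0,1]^d$ whose derivatives of orders $0,\dots,\ell$ are bounded by $L$ and whose derivatives of order $\ell$ are $(\beta-\ell)$-Hölder with constant $L$. By the Kolmogorov–Tikhomirov bound, its log covering number in the uniform norm is at most $C\varepsilon^{-d/\beta}$ (Thm 2.7.1 by van der Vaart and Wellner, 1996). It is zero for $\varepsilon\ge L$.

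## Appendix B. One Prediction

We first bound the error of a single step. The Hermite expansion below is a standard tool for Gaussian mixtures with matching moments; see Wu and Verdú (2010).

**Lem B.1 (Bounded Signals):** Let $|X|\le B$ and $W=X-\mathbb EX$. For every $b\in\mathbb R$,
$$
c_B(\mathbb EW^3)^2\le\operatorname{hel}(X)\le\Delta(X)\le C_B(\mathbb E|X-b|^3)^2.
$$

**Proof.** Let $v=\mathbb EW^2$ and $G\sim\mathcal N(0,v)$. Let $p$ and $q$ be the densities of $W+Z$ and $G+Z$. By Cauchy–Schwarz,
$$
(\mathbb EW^3)^2=\Big(\int y^3(p-q)\Big)^2\le2\operatorname{hel}(X)\int y^6(p+q),
$$
which gives the first inequality.

For the last, put $\rho=\mathbb E|W|^3$. Since $\rho\le8\,\mathbb E|X-b|^3$, it suffices to show $\Delta(X)\le C_B\rho^2$. Note that $v^3\le\rho^2$. If $v\ge\frac12$, then
$$
\Delta(X)=\tfrac12\log(1+v)-I(W;W+Z)\le v/2\le2\rho^2.
$$
Suppose that $v<\frac12$, and let $\varphi$ be the standard normal density. Then $q\ge\varphi/\sqrt2$, and $p/\varphi$ and $q/\varphi$ lie in $L^2(\varphi)$. The Hermite polynomials satisfy $\mathbb E\,\mathrm{He}_j(w+Z)=w^j$ and have squared norms $j!$. Parseval's identity gives
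$$
\Delta(X)\le\int\frac{(p-q)^2}{q}\le\sqrt2\sum_{j\ge3}\frac{(\mathbb EW^j-\mathbb EG^j)^2}{j!}.
$$
Conclude using $|\mathbb EW^j|\le(2B)^{j-3}\rho$, $(\mathbb EG^j)^2/j!\le v^j$, and $\sum_{j\ge3}v^j\le2\rho^2$. ∎

**Lem B.2 (Unbounded Signals):** Let $\psi(u)=u^2\wedge u^6$. For all $X\in L^2$ and $b\in\mathbb R$, we have $\Delta(X)\le C\,\mathbb E\psi(X-b)$, where $C$ is universal.

**Proof.** Translate so that $b=0$. Let $X'$ have the law of $X$ given $|X|\le1$, or set $X'=0$ if that event is null. Let $q$ be the Gaussian matched to $X'+Z$. Its mean is in $[-1,1]$ and its variance is in $[1,2]$, so $\operatorname{KL}(\mathcal N(u,1),q)\le3u^2$ for $|u|>1$. By optimality of moment matching and convexity of the KL divergence,
$$
\Delta(X)\le\mathbb P(|X|\le1)\,\Delta(X')+3\,\mathbb E[X^2;|X|>1].
$$
Finally, $\Delta(X')\le C\,\mathbb E|X'|^6$ by Lem B.1. ∎

The next lemma shows that an uncertain prediction reveals information about a code. It matters that the centre $b$ depends on neither the code nor the scale.

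**Lem B.3 (Uncertainty Reveals Information):** Let $U$ be discrete, with $|X-g(U)|\le\varepsilon$ almost surely. Let $b$ be the median of $Y=X+Z$. Then
$$
I(U;Y)\ge\tfrac15(\varepsilon^2\wedge1)\,\mathbb P(|X-b|\ge3\varepsilon).
$$

**Proof.** The indicator of $Y>b$ is a fair coin. Given $U=u$ with $|g(u)-b|\ge2\varepsilon$, the variable $X$ stays on one side of $b$, at distance at least $\varepsilon$. The conditional bias of the coin is then at least $\mathbb P(0<Z<\varepsilon)\ge(\varepsilon\wedge1)/3$. By data processing and Pinsker's inequality,
$$
I(U;Y)\ge\tfrac29(\varepsilon^2\wedge1)\,\mathbb P(|g(U)-b|\ge2\varepsilon).
$$
The last event contains $\{|X-b|\ge3\varepsilon\}$. ∎

Our lower bounds use the following computation. Define
$$
\kappa(\lambda)=4\tanh^2\lambda\,(1-\tanh^2\lambda)^2\le1,\qquad\Gamma(s)=\mathbb E\,\kappa(s+\sqrt sZ).
$$
The function $\Gamma$ is continuous and positive on $(0,\infty)$.

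**Lem B.4 (Two-Point Signals):** Observe a fair sign $\theta$ through finitely many $y_i=w_i\theta+z_i$, with fixed $w_i$. For $w\in\mathbb R$, the squared third central moment of $w\theta$ under the posterior is $w^6\kappa(\sum_iw_iy_i)$. Its expectation is $w^6\Gamma(\sum_iw_i^2)$.

**Proof.** The posterior mean of $\theta$ is $u=\tanh\sum_iw_iy_i$, and its third central moment is $-2u(1-u^2)$. Moreover, $\kappa$ is even, and $\theta\sum_iw_iy_i\sim\mathcal N(s,s)$ with $s=\sum_iw_i^2$. ∎

## Appendix C. The Entropy Bound

**Thm C.1 (Entropy Bound):** There is a universal constant $C$ such that (3) holds for every input space $\mathcal X$, every law $\mu$, and every $\sigma>0$.

**Proof.** Fix a design. Let $b_t$ be the median of $y_t$ given $y_{<t}$, and let $e_t=f(x_t)-b_t$. For any $\varepsilon$-code $U$, apply Lem B.3 conditionally on $y_{<t}$. As in Yang and Barron (1999), the chain rule bounds the cumulative information:
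$$
\tfrac15(\varepsilon^2\wedge1)\sum_t\mathbb P(|e_t|\ge3\varepsilon)\le\sum_tI(U;y_t\mid y_{<t})\le H(U).
$$
Take the infimum over codes. By (A.1) and Lem B.2,
$$
\operatorname{KL}(\mathbb P_{\mathbf x},\mathbb Q_{\mathbf x})\le C\sum_t\mathbb E\psi(e_t)=3C\int_0^\infty\psi'(3\varepsilon)\sum_t\mathbb P(|e_t|\ge3\varepsilon)\,\mathrm d\varepsilon.
$$
Since $\psi'(3\varepsilon)\le C(\varepsilon^5\wedge\varepsilon)$, this is at most $C\int_0^\infty H_\mu(\varepsilon)(\varepsilon^3\wedge\varepsilon)\,\mathrm d\varepsilon$. Rescaling gives (3). ∎

**Cor C.1 (Moment Condition):** Let $f$ be a continuous process on $[0,1]^d$ with $f(0)\in L^p$ and $\|f(x)-f(x')\|_{L^p}\le L|x-x'|^\beta$. If $p>2$ and $(p\wedge4)\beta>d$, then $\mathcal E_\sigma(\mu_D)<\infty$ for every $D$.

**Proof.** Posteriors have bounded densities and so inherit the assumptions. It therefore suffices to treat $\mu$. Choose $r$ with $2\vee(d/\beta)<r<p\wedge4$.

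Let $x^{(j)}$ be $x$ rounded down to the grid $2^{-j}\mathbb Z^d$. By continuity,
$$
f(x)=f(x^{(0)})+\sum_{j\ge1}\big(f(x^{(j)})-f(x^{(j-1)})\big).
$$
As $x$ varies, level $j\ge0$ involves at most $C2^{jd}$ random variables, each of $L^p$-norm at most $C2^{-j\beta}$. Round them to multiples of $\varepsilon/(j+1)^2$. The total error is below $\varepsilon$. Since $p\beta>d$, Markov's inequality and the Borel–Cantelli lemma show that only finitely many rounded values are nonzero. They thus form an $\varepsilon$-code, and (A.3) gives
$$
H_\mu(\varepsilon)\le C\sum_{j\ge0}2^{jd}\big(2^{-j\beta}(j+1)^2/\varepsilon\big)^r\le C\varepsilon^{-r}.
$$
The integral in (3) converges because $2<r<4$. ∎

A bound on $\operatorname{KL}(\mathbb P,\mathbb Q)$ alone allows $\mathbb Q$ to put mass where $\mathbb P$ has none. We exclude this by using that the same bound holds after every history.

**Thm C.2 (Equivalence):** Let $\mathcal X$ be a compact metric space. Let $\mu$ be a law on a bounded Borel set $\mathcal F\subseteq C(\mathcal X)$ with $\mathcal E_\sigma(\mathcal F)<\infty$. Let $(x_t)_{t\ge1}$ be a fixed sequence that visits every nonempty open set infinitely often, and let $\mathbb P$ and $\mathbb Q$ be the true and AR laws of $(y_t)_{t\ge1}$. Then

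1. $\mathbb P$ and $\mathbb Q$ are mutually absolutely continuous;
2. under $\mathbb Q$, the means $m(D_t)$ almost surely converge uniformly; and
3. the law $\hat\mu$ of the limit is equivalent to $\mu$, and $\operatorname{KL}(\mu,\hat\mu)\le\mathcal E_\sigma(\mu)$.

**Proof.** The divergence between laws of sequences is the supremum of the divergences between their initial segments. Hence $\operatorname{KL}(\mathbb P,\mathbb Q)\le\mathcal E(\mu)<\infty$, and $\mathbb P\ll\mathbb Q$.

Conversely, let $\mathbb P(A)=1$. Both laws give $y_{\le t}$ a positive Lebesgue density, so $\mathbb P(A\mid y_{\le t})=1$ for $\mathbb Q$-almost every history. Given the history, the two laws of the future are the true and AR laws for $\mu_{D_t}$, which is again a law on $\mathcal F$. Data processing yields
$$
-\log\mathbb Q(A\mid y_{\le t})\le\mathcal E(\mathcal F)\quad\text{for all }t.
$$
By Lévy's zero–one law, $\mathbb Q(A\mid y_{\le t})\to\mathbb 1_A$ almost surely under $\mathbb Q$. The limit is at least $e^{-\mathcal E(\mathcal F)}>0$, so $\mathbb Q(A)=1$. This proves (1).

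For each $x$ in a countable dense set, choose a subsequence of the targets converging to $x$. Under $\mathbb P$, the averages of the corresponding outputs converge to $f(x)$. Hence $f$ is measurable with respect to the output sequence, up to null sets. Martingale convergence in the separable Banach space $C(\mathcal X)$ gives $m(D_t)=\mathbb E[f\mid y_{\le t}]\to f$, almost surely under $\mathbb P$. By (1), the limit also exists under $\mathbb Q$. The limit map sends $\mathbb P$ to $\mu$ and $\mathbb Q$ to $\hat\mu$, so (3) of the theorem follows from equivalence and data processing. ∎

## Appendix D. Hölder Balls

Constants in this appendix depend only on $\beta$, $d$, $L$, and $\sigma$.

**Thm D.1 (Rate and Threshold):**

1. If $\beta>d/4$, then $\mathcal E_\sigma(\mathcal C^\beta)<\infty$, and (5) holds for all $n\ge1$.
2. If $\beta<d/4$, there is a law $\mu$ on $\mathcal C^\beta$ with the following property. For every $D$ and almost every i.i.d. uniform target sequence, the true and AR laws of the outputs are mutually singular. In particular, $\mathcal E_\sigma(\mu_D)=\infty$.

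### D.1 The Upper Bound

Let $\beta>d/4$. Finiteness of $\mathcal E(\mathcal C^\beta)$ follows from Thm C.1 and the covering bound in App A. For the rate, we show that little entropy remains at the scales that the context resolves.

Put $h=1/\lceil n^{1/(2\beta+d)}\rceil$ and $\delta=h^\beta$, so that $c\le nh^d\delta^2\le1$. Partition $[0,1]^d$ into $h^{-d}$ cubes $A$ of side $h$. Take an $L^2$-orthonormal basis of the polynomials of degree at most $\ell$ on the unit cube. Transplant it to each $A$ by a change of variables, and extend by zero, to obtain uniformly bounded functions $e_{A,l}$. Define
$$
c_{A,l}=h^{-d}\int fe_{A,l},\qquad\hat c_{A,l}=\frac1{nh^d}\sum_{(x,y)\in D^{(n)}}y\,e_{A,l}(x).
$$
On each cube, the projection $f\mapsto\sum_lc_{A,l}e_{A,l}$ is bounded in the uniform norm and fixes the Taylor polynomial of $f$. Therefore $\|f-\sum_{A,l}c_{A,l}e_{A,l}\|_\infty\le C\delta$.

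Given $f$, the variable $nh^d(\hat c_{A,l}-c_{A,l})$ is a sum of $n$ i.i.d. centred terms $\zeta_i$, with second and sixth moments at most $Ch^d$. Rosenthal's inequality, $\mathbb E(\sum_i\zeta_i)^6\le C((n\mathbb E\zeta_1^2)^3+n\mathbb E\zeta_1^6)$, gives $\|\hat c_{A,l}-c_{A,l}\|_{L^6}\le C\delta$.

For $\varepsilon\ge\delta$, let $U_\varepsilon=([(c_{A,l}-\hat c_{A,l})/\varepsilon])_{A,l}$. Given $D^{(n)}$, this is a $C_1\varepsilon$-code for the posterior, for a constant $C_1$. By (A.3) with $p=6$ and $r=5$,
$$
H(U_\varepsilon\mid D^{(n)})\le H(U_\varepsilon)\le Ch^{-d}(\delta/\varepsilon)^5.
$$
Apply Thm C.1 to the posterior, using these codes above $C_1\delta$ and the covering bound below:
$$
\mathbb E\,\mathcal E(\mu_{D^{(n)}})\le C\int_0^{C_1\delta}\varepsilon^{3-d/\beta}\,\mathrm d\varepsilon+Ch^{-d}\int_\delta^\infty(\delta/\varepsilon)^5\varepsilon^3\,\mathrm d\varepsilon\le Ch^{4\beta-d}.
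$$
The expectation is well defined. For each design, both densities are pointwise continuous in $D$, so their divergence is lower semi-continuous in $D$. The same is then true of the supremum. ∎

### D.2 The Lower Bounds

Fix a smooth $\phi$ with compact support in $(0,1)^d$, with $0\le\phi\le1$ and value one at the centre. For a cube $A\subseteq[0,1]^d$ of side $h_A$, let $\phi_A$ be $\phi$ transplanted to $A$. Put
$$
a_A=c_0h_A^\beta,\qquad g_A=a_A\phi_A.
$$
For a sufficiently small $c_0\le\frac12$, every signed sum $f=\sum_A\theta_Ag_A$ over cubes with disjoint interiors lies in $\mathcal C^\beta$, since any increment involves at most two bumps. Let the $\theta_A$ be independent fair signs. They remain independent under every posterior. Draw the targets i.i.d. uniformly.

**One cube:** List the targets that fall in $A$. Let $w_i$ be the value of $g_A$ at the $i$th of these, and let $y_i^A$ be its output. Set
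$$
s_i=s_0+\sum_{j\le i}w_j^2,\qquad\Lambda_i=\Lambda_0+\sum_{j\le i}w_jy_j^A,
$$
where $s_0$ and $\Lambda_0$ are the corresponding sums over the context. Define
$$
V_A=\sum_{i\ge1}w_i^6\,\kappa(\Lambda_{i-1})\,\mathbb 1\{1\le s_{i-1}\le3\}.
$$
By Lems B.1 and B.4,
$$
\sum_t\Delta_t\ge\sum_t\operatorname{hel}_t\ge c\sum_AV_A.\tag{D.1}
$$
Condition on the context inputs, and suppose that $s_0\le1$. The sequence $s_i$ tends to infinity in steps of size at most one. Hence $\sum_iw_i^2\mathbb 1\{1\le s_{i-1}\le3\}\in[1,3]$. Also, $w_i$ is independent of $s_{i-1}$, and $\mathbb Ew_i^6=ca_A^4\,\mathbb Ew_i^2$. Using Lem B.4 and $\min_{[1,3]}\Gamma>0$, we obtain
$$
V_A\le3a_A^4,\qquad\mathbb EV_A\ge ca_A^4.\tag{D.2}
$$

**The rate:** Use the $h^{-d}$ cubes from App D.1. For each, $\mathbb Es_0\le nh^da_A^2\le\frac14$, so $s_0\le1$ with probability at least $\frac34$. The supremum in (2) is at least the average over random targets. By (A.1), (D.1), and (D.2),
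$$
\mathbb E\,\mathcal E(\mu_{D^{(n)}})\ge ch^{-d}h^{4\beta}.
$$
This completes part 1.

**Singularity:** Let $\beta<d/4$. For each $j\ge1$, tile the slab $[2^{-j},2^{1-j}]\times[0,1]^{d-1}$ by dyadic cubes of side $h_j$. Choose $h_j$ so small that $2^{-j}h_j^{4\beta-d}\ge1$. Then $\sum_Aa_A^4=\infty$.

Fix $D$, and discard the finitely many cubes with a context input in their interior. For the remaining cubes, $s_0=\Lambda_0=0$, and the variables $V_A$ are independent. By (D.2), they are uniformly bounded and their means have infinite sum. Hence $\sum_AV_A=\infty$ almost surely. By (D.1) and Fubini's theorem, for almost every target sequence, $\sum_t\operatorname{hel}_t=\infty$ almost surely under $\mathbb P$.

We finish with the argument of Kabanov et al. (1977). Let $L_t$ be the likelihood ratio of $\mathbb Q$ to $\mathbb P$ for $y_{\le t}$. Then
$$
\sqrt{L_t}\Big/\prod_{s\le t}\big(1-\tfrac12\operatorname{hel}_s\big)
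$$
is a nonnegative $\mathbb P$-martingale and so has a finite limit. The product tends to zero. Therefore $L_t\to0$ almost surely under $\mathbb P$, which means that $\mathbb P\perp\mathbb Q$. ∎

## Appendix E. General Function Classes

Let $\mathcal F$ be a nonempty class of functions $\mathcal X\to[-B,B]$. Constants in this appendix depend only on $B/\sigma$. We index the nodes at level $i$ of a binary tree by $v\in\{\pm1\}^{i-1}$.

**Def E.1 (Rakhlin et al., 2015):** A tree of depth $M$, labelled by inputs $x_v$ and thresholds $r_v$, is *$\varepsilon$-shattered* if, for every $\theta\in\{\pm1\}^M$, some $f_\theta\in\mathcal F$ satisfies $\theta_i(f_\theta(x_{\theta_{<i}})-r_{\theta_{<i}})\ge\varepsilon/2$ for all $i\le M$. The supremum of such depths is $\operatorname{fat}(\varepsilon)$.

**Thm E.1 (Characterisation):** Put $F_j=\operatorname{fat}(\sigma2^{-j})$ and $\lambda_j=j+\log(2+F_j)$ for $j\ge1$. If some $F_j$ is infinite, then $\mathcal E_\sigma(\mathcal F)=\infty$. Otherwise,
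$$
c\sup_{j\ge1}2^{-4j}\Big\lfloor\frac{cF_j}{\lambda_j}\Big\rfloor\le\mathcal E_\sigma(\mathcal F)\le C\sum_{j\ge1}j^2\,2^{-4j}(1+F_j)\lambda_j.
$$

### E.1 The Upper Bound

The class need not have finite covering numbers. We therefore build a code sequentially, extending it only when the prediction is uncertain. The encoder adapts the standard optimal algorithm of Littlestone (1988) and Rakhlin et al. (2015).

Fix a law and a design. Let $b_t\in[-B,B]$ be the predictive median, and put
$$
p_{t,j}=\mathbb P\big(|f(x_t)-b_t|\ge3\cdot2^{-j}\mid y_{<t}\big).
$$
Fix $\varepsilon=2^{-j}$ and $\alpha\in(0,1)$. Call time $t$ *active* if $p_{t,j}\ge\alpha$, and let $S_\alpha$ be the number of active times.

**The encoder:** Maintain a subclass $V\ni f$, initially $\mathcal F$. At an active time, split $V$ into the parts $V_l=\{g\in V:\lfloor g(x_t)/\varepsilon\rfloor=l\}$. At most $K=2B/\varepsilon+2$ labels are possible. Call a nonempty part *full* if its dimension at scale $\varepsilon$ equals that of $V$. The labels of two full parts differ by at most one. Otherwise their shattered trees could be joined under the root $x_t$, giving a deeper tree for $V$.

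If $f$ is in a full part, write a blank and leave $V$ unchanged. If not, write its label $l$ and replace $V$ by $V_l$. Each label lowers the dimension, so at most $F_j$ labels are written.

**Counting active times:** Let $U_t$ be the string written up to and including time $t$. Given $y_{<t}$, it is a function of $f$, and at an active time it determines $f(x_t)$ to within $\varepsilon$. By Lem B.3,
$$
\tfrac15\varepsilon^2\alpha\,\mathbb ES_\alpha\le\sum_t\big(H(U_t\mid y_{<t})-H(U_t\mid y_{\le t})\big)\le\sum_tH(U_t\mid U_{t-1},y_{<t}).
$$
The second step telescopes, using $H(U_t\mid y_{<t})=H(U_{t-1}\mid y_{<t})+H(U_t\mid U_{t-1},y_{<t})$.

Bound the last sum by a cross-entropy. At the $i$th active time, assign probability $i/(i+1)$ to the blank and $1/((i+1)K)$ to each label. The blanks cost at most $\log(1+S_\alpha)$ in total, and each label costs at most $\log(K(1+S_\alpha))$. By Jensen's inequality,
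$$
\mathbb ES_\alpha\le a\log\big(K(1+\mathbb ES_\alpha)\big),\qquad a=\frac{5(1+F_j)}{\varepsilon^2\alpha}.
$$
The design is finite, so $\mathbb ES_\alpha<\infty$. Using $\log u\le\log(2a)+u/(2a)-1$ with $u=1+\mathbb ES_\alpha$, we find $\mathbb ES_\alpha\le2a\log(2aK)$. Consequently,
$$
\sum_t\mathbb Ep_{t,j}^2=\int_0^12\alpha\,\mathbb ES_\alpha\,\mathrm d\alpha\le C\,2^{2j}(1+F_j)\lambda_j.
$$

**Summing over scales:** Since $|f(x_t)-b_t|\le2B$, Lem B.1 and Cauchy–Schwarz give
$$
\Delta_t\le C\Big(\sum_{j\ge1}2^{-3j}p_{t,j}\Big)^2\le C\sum_{j\ge1}j^22^{-6j}p_{t,j}^2.
$$
Take expectations, sum over $t$, and use (A.1). ∎

### E.2 The Lower Bound

Shattering controls only the side of a threshold on which a value lies. To use Lem B.4, we need values that are nearly fixed.

**Def E.2 (Pinned Tree):** An *$\eta$-pinned tree* of depth $r$ consists of inputs $x_v$, numbers $u_v^-<u_v^+$ in $[-B,B]$, and functions $f_\theta\in\mathcal F$ for $\theta\in\{\pm1\}^r$, such that $|f_\theta(x_v)-u_v^{\theta_i}|\le\eta$ whenever $v=\theta_{<i}$. The *gap* at $v$ is $u_v^+-u_v^-$.

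**Lem E.1:** There is a constant $\eta_0>0$ with the following property. Let $\varepsilon\in(0,1]$. Suppose that $\mathcal F$ has an $\eta$-pinned tree of depth $r\ge1$ whose gaps at level $i$ are at least $\varepsilon_i\ge\varepsilon$. If $\eta\le\eta_0(\varepsilon/r)^{11}$, then $\mathcal E(\mathcal F)\ge c\sum_{i\le r}\varepsilon_i^4$.

**Proof.** Let $f=f_\theta$ with $\theta$ uniform. Put $R=r/\varepsilon$ and $T=\lceil C_0R^3\rceil$ for a large constant $C_0$. The design has $r$ stages. Stage $i$ queries $x_v$ a total of $T$ times, where $v=\hat\theta_{<i}$. It then sets $\hat\theta_i$ according to the side of $(u_v^-+u_v^+)/2$ on which the average output lies.

Compare the law $\mathbb P$ of $(\theta,y)$ with the law $\mathbb P^0$ under which the outputs in stage $i$ are $u_v^{\theta_i}+z_t$. Couple the two stage by stage. As long as the outputs agree and the earlier signs are decoded correctly, the next stage fails to couple with probability at most $\eta\sqrt T$. Its sign is decoded incorrectly under $\mathbb P^0$ with probability at most $e^{-T\varepsilon^2/8}$. Both the total variation distance and $\mathbb P(\hat\theta\ne\theta)$ are therefore at most
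$$
\rho=r\big(\eta\sqrt T+e^{-T\varepsilon^2/8}\big).
$$
In particular, $X_t=f_\theta(x_t)$ and $X_t^0=u_v^{\theta_i}$ satisfy $\mathbb E|X_t-X_t^0|\le C\rho$.

For any bounded function $\xi$ of $(\theta,y_{<t})$,
$$
\mathbb E\big|\mathbb E[\xi\mid y_{<t}]-\mathbb E^0[\xi\mid y_{<t}]\big|\le4\|\xi\|_\infty\rho.
$$
Indeed, if $s$ is the sign of the difference, the left side is the $\mathbb P$-expectation of $s(\xi-\mathbb E^0[\xi\mid y_{<t}])$, whose $\mathbb P^0$-expectation is zero.

Let $\omega_t$ be the squared third central moment of $X_t$ given $y_{<t}$ under $\mathbb P$. Define $\omega_t^0$ likewise for $X_t^0$ under $\mathbb P^0$. These are bounded Lipschitz functions of the first three conditional moments. The preceding estimates thus give $|\mathbb E\omega_t-\mathbb E^0\omega_t^0|\le C\rho$.

Under $\mathbb P^0$, the sign $\theta_i$ is independent of the earlier stages. Condition on those stages, and let $a\in[\varepsilon_i/2,B]$ be half the current gap. By Lem B.4, stage $i$ contributes $\sum_{l=0}^{T-1}a^6\Gamma(la^2)$. At least $a^{-2}$ integers $l$ satisfy $la^2\in[1,2+B^2]$, and they are all below $T$ when $C_0$ is large. The contribution is therefore at least $c\varepsilon_i^4$, and
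$$
\sum_t\mathbb E\omega_t\ge c\sum_i\varepsilon_i^4-CrT\rho.
$$
Finally,
$$
rT\rho\le(2C_0)^{3/2}\eta_0R^{-9/2}+2C_0R^5e^{-C_0R/8}.
$$
Choose $C_0$ large and then $\eta_0$ small, so that $CrT\rho\le\frac c2R^{-4}\le\frac c2\varepsilon^4$. Conclude by Lem B.1 and (A.1). ∎

**Proof of the lower bound in Thm E.1.** Take an $\varepsilon$-shattered tree of depth $M\ge2$, with $\varepsilon=2^{-j}$, and fix a witnessing function for each leaf. Put $\eta=\eta_0(\varepsilon/M)^{11}$. Divide $[-B,B]$ into $K=\lceil2B/\eta\rceil$ intervals of length at most $\eta$.

We claim that any set $S$ of leaves of a subtree of height $s$ with
$$
|S|\ge(1+1/M)^s\big(K(M+1)\big)^r
$$
supplies an $\eta$-pinned tree of depth $r$ with all gaps at least $\varepsilon$. For $r=0$, this is trivial. For $r\ge1$, necessarily $s\ge1$, and we use induction on $s$.

If one child of the root holds at least a fraction $M/(M+1)$ of $S$, pass to that child. Otherwise, each child holds at least a fraction $1/(M+1)$. In each child, keep the functions whose value at the root input lies in the most popular interval. Let $u^-$ and $u^+$ be the values of one retained function from each side, so $u^+-u^-\ge\varepsilon$. Each retained set has at least $|S|/(K(M+1))$ elements and supplies a pinned tree of depth $r-1$. Joining the two proves the claim.

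Apply the claim to all $2^M$ leaves. It gives depth
$$
r=\Big\lfloor\frac{M\log2-1}{\log(K(M+1))}\Big\rfloor\ge\Big\lfloor\frac{cM}{j+\log(2+M)}\Big\rfloor.
$$
Since $r\le M$, Lem E.1 gives $\mathcal E(\mathcal F)\ge cr\varepsilon^4$. Take $M=F_j$, or let $M\to\infty$ if $F_j$ is infinite. If $F_j\le1$, the asserted bound is zero for $c<1$. ∎

**Cor E.1 (The Hölder Boundary):** If $d$ is not a multiple of four, then $\mathcal E_\sigma(\mathcal C^\beta)<\infty$ if and only if $\beta>d/4$.

**Proof.** By Thm D.1, only $\beta=d/4$ remains. Use the bumps from App D.2, now on *all* dyadic cubes of levels $0,\dots,J$, and let $f_\theta=\sum_A\theta_Ag_A$. Since $0<\beta-\ell<1$, the derivatives up to order $\ell$ are bounded by $Cc_0$. Those of order $\ell$ have increments at most
$$
Cc_0\sum_{j\ge0}2^{-j(\beta-\ell)}\min(1,2^j|x-x'|)\le Cc_0|x-x'|^{\beta-\ell}.
$$
Hence $f_\theta\in\mathcal C^\beta$ for a small $c_0$ independent of $J$.

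List the centres of the cubes from coarse to fine. At the centre of $A$, all finer bumps and all other bumps of the same level vanish. The value there is $\theta_Aa_A$ plus a function of the earlier signs. This is a $0$-pinned tree with gaps $2a_A$. By Lem E.1,
$$
\mathcal E(\mathcal C^\beta)\ge c\sum_{j=0}^J2^{jd}2^{-4j\beta}=c(J+1).
$$
Let $J\to\infty$. ∎
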